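# Beyond the Regularization Bias: Stochastic Soft-Max Policy Gradient with Fixed Entropy Regularization Can Solve the Unregularized Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entropy regularization moves the optimal policy, and a policy gradient (PG) method that follows unbiased estimates of the regularized gradient is expected to inherit this bias. We show that it need not. We study the random-horizon method of Ding, Zhang, Lee and Lavaei on a finite discounted MDP, with constant step-size $\eta$, batch size $B$ and regularization $\lambda>0$, where $2\eta\lambda<(1-\gamma)B$. When $\eta/B$ is small, the regret for the unregularized problem is linear. When $\eta/B$ exceeds an explicit threshold, the method performs policy iteration for the *unregularized* MDP on a logarithmic time scale, and its regret is almost surely sublinear. If the optimal policy is unique, the regret is $T^{\chi+o(1)}$, where $\chi<1$ is a ratio of two unregularized values and does not depend on $\eta$, $B$ or $\lambda$. The averaged policy then converges to the unregularized optimum, although the iterates do not converge. For rewards of comparable size the two regimes are separated by a logarithmic factor, and for two-armed bandits we find the exact threshold.

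**Index Terms.** Reinforcement learning, policy gradient, entropy regularization, constant step-size.

## I. Introduction

Entropy regularization has long been used to keep policy gradient (PG) methods from committing to an action too early [2]. With the soft-max parameterization and exact gradients, it yields linear convergence [3]. The limit, however, is the regularized optimum $\pi^*_\lambda$, which gives every action positive probability. The standard remedy for this bias is to make the coefficient $\lambda$ small [4] or to decrease it during training [5].

Ding, Zhang, Lee and Lavaei [1] extended the theory to sampled gradients. Their estimator is unbiased and has bounded variance, but it is unbounded, because a sampled action earns the reward $-\lambda\log\pi(a|s)$. The first phase of their algorithm uses a constant step-size for a prescribed time, with a batch large enough to keep the iterates out of the flat part of the landscape. This suggests a question. *If the first phase is never stopped, which policy does it learn, and does the regularization bias survive?*

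One would expect the iterates either to fluctuate around $\pi^*_\lambda$ or to get lost in the flat region. We find a third behavior. Our contributions are as follows.

- Above an explicit value of the ratio of step-size to batch size, the unmodified algorithm has sublinear regret for the unregularized problem, almost surely and from every initialization. The condition does not involve the gaps between actions, so $\lambda$ may exceed all of them.
- When the optimal policy is unique, we determine the exact growth exponent of the total probability given to each suboptimal action.
- Below a second explicit value, the regret is linear. For two-armed bandits, including the example in [1], we locate the transition exactly.

### A. Related work

The guarantees we know for stochastic PG with fixed $\lambda>0$ all have $\pi^*_\lambda$ as their target. Besides [1], they include explicit last-iterate rates for a projected method [6] and an $\widetilde{\mathcal O}(1/\epsilon)$ sample complexity for a projected actor-critic method [7]. To our knowledge, it has not been observed that sampling noise can remove the bias.

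The closest results concern $\lambda=0$. Chung et al. [8] and Mei et al. [9] showed that the speed at which a method commits to a repeatedly sampled action can matter more than its variance. Our exponent $\kappa$ measures this speed. Convergence for every constant step-size was proved for bandits in [10] and for finite-horizon MDPs in [11]. Lemma 2 is a quantitative analogue of the exploration property in [11]. Baudry et al. [12] found a step-size threshold between logarithmic and polynomial expected regret for bandits. In [10], [11] the iterates converge to a maximizer of the objective being differentiated. Here they do not converge, and their average maximizes a different objective.

Selection by heavy-tailed holding times is familiar from trap models [13], and ratios of rewards appear as exponents in Pólya urns [14]. Our drift estimates use the standard method of power Lyapunov functions [15].

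### B. Notation

We write $\mathbb E_t$ for expectation given the history before iteration $t$, and $\Delta X=X_{t+1}-X_t$. The index $t$ is often omitted. Positive constants $c,C$ may change from line to line. They may depend on the MDP, on $\eta,B,\lambda$ and on fixed exponents. Unless stated otherwise, they do not depend on the policy parameter.

## II. Preliminaries

**Markov decision processes.** The MDP has $S$ states, $A\ge2$ actions, rewards $r(x,j)\in[0,\bar r]$, discount factor $\gamma\in[0,1)$ and initial distribution $\rho$. The unregularized value functions are $V^\pi,Q^\pi$, with optima $V^*,Q^*$. Put $v_{\min}=\min_{\pi,x}V^\pi(x)$. A pair $(x,j)$ is *suboptimal* if $Q^*(x,j)<V^*(x)$, and we assume that such a pair exists. For a deterministic policy $g$, let $g[s\to b]$ be $g$ with its action at $s$ replaced by $b$.

**Exploratory initial distribution.** Let $d^\pi_x$ and $d^\pi_\rho$ be the normalized discounted state visitation distributions. As in [1], we make the following assumption throughout.

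**Assumption 1.** $\mu:=(1-\gamma)\min_x\rho(x)>0$.

Thus $d^\pi_\rho(x)\ge\mu$ and $S\le1/\mu$.

**Performance difference.** We use the identity [16]
$$V^\pi(x)-V^{\pi'}(x)=\frac1{1-\gamma}\sum_{y,j}d^\pi_x(y)\pi(j|y)\big(Q^{\pi'}(y,j)-V^{\pi'}(y)\big).\tag{1}$$
It shows that $V^{g[s\to b]}-V^g$ equals $Q^g(s,b)-V^g(s)$ times a nonnegative vector that is positive at $s$. It also shows that $V^*(\rho)-V^\pi(\rho)$ is within constant factors of the sum of $\pi(j|x)$ over suboptimal pairs.

**RL with entropy regularization.** Let $V^\pi_\lambda$ be the value of $\pi$ under the reward $r(x,j)-\lambda\log\pi(j|x)$. Put $Q^\pi_\lambda(x,j)=r(x,j)+\gamma\,\mathbb E[V_\lambda^\pi(x')\mid x,j]$ and $Q^*_\lambda=\max_\pi Q^\pi_\lambda$. The functions $V^\pi_\lambda,Q^\pi_\lambda$ are continuous in $\pi$ on the closed simplex. They dominate $V^\pi,Q^\pi$, with equality when $\pi$ is deterministic.

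**Soft-max parameterization.** We take $\pi_\theta(j|x)\propto e^{\theta(x,j)}$ and write $\pi_t=\pi_{\theta_t}$ and $d_t=d_\rho^{\pi_t}$.

## III. Stochastic PG with a constant step-size

### A. Review: The random-horizon estimator

The algorithm Ent-RPG of [1] draws a pair $(x,j)$ with probability $d_t(x)\pi_t(j|x)$. From this pair it runs a rollout $(s_h,a_h)$ of independent length $H$, where $\mathbb P(H\ge h)=\gamma^{h/2}$, and it forms
$$\hat Q=r(x,j)+\sum_{h=1}^{H}\gamma^{h/2}\big(r(s_h,a_h)-\lambda\log\pi_t(a_h|s_h)\big),\qquad G=\hat Q-\lambda\log\pi_t(j|x).\tag{2}$$
We call $(x,j,G)$ a *sample*. Pairs that are only visited in the rollout do not count as sampled. With $B$ independent samples, the update is
$$\theta_{t+1}(x,\cdot)=\theta_t(x,\cdot)+\alpha\sum_{i:\,x_i=x}G_i\big(\mathbf e_{j_i}-\pi_t(\cdot|x)\big),\qquad \alpha:=\frac{\eta}{(1-\gamma)B}.\tag{3}$$
Its mean increment is $\eta\nabla V_\lambda^{\theta_t}(\rho)$. The following assumption is also in force throughout.

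**Assumption 2.** $0<2\alpha\lambda<1$.

### B. Moments and exploration

The next two lemmas are proved in Appendix A.

**Lemma 1.** We have $\hat Q\ge0$, $\mathbb E[\hat Q\mid x,j]=Q_\lambda^\pi(x,j)$ and $\mathbb E[e^{\hat Q/\lambda}\mid x,j]\le C$. Consequently $\mathbb E[e^{uG}\mid x,j]\le C\pi(j|x)^{-u\lambda}$ for $0\le u\le1/\lambda$, and $\mathbb E[(1+G^2)e^{2\alpha G}]\le C$.

The last bound controls all Taylor remainders below.

**Lemma 2.** Fix a state $x$ and let $\sigma_t=\sum_{k<t}\big(\prod_j\pi_k(j|x)\big)^{1/A}$. Almost surely, $\sigma_t\ge t^{1/A-o(1)}$. Moreover, almost surely, for every $\epsilon>0$ and all large $y$, each pair $(x,j)$ is sampled at some time $t$ with $y\le\sigma_t\le y^{1+\epsilon}$.

## IV. A simple bandit example

This section is heuristic and is not used in the proofs. Take two arms with rewards $r_1>r_2>0$ and $\gamma=0$. Suppose that arm $j$ leads, with large odds $w$.

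Each sample of the leader increases $w$ by about $2\alpha r_j$. The other arm is sampled with probability about $1/w$. It then earns the entropy reward $\lambda\log w$, which reduces the odds to about $w^{1-2\alpha\lambda}$. Further corrections follow quickly, and the lead is lost.

The restoring force of the entropy therefore acts through rare resets. The lead survives $n$ samples with probability about
$$\prod_{k\le n}\Big(1-\frac1{w+2\alpha r_jk}\Big)\asymp n^{-\kappa_j},\qquad\kappa_j=\frac1{2\alpha r_j}.$$
This exponent does not involve $\lambda$. If $\kappa_1<1$, the leads of the better arm have infinite mean length and the heavier tail, so they fill almost all of the time.

In an MDP, unregularized values replace the rewards $r_j$, because a nearly deterministic policy has almost no entropy. The main difficulty is to show that contests at different states, or among three or more actions, do not interfere.

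## V. Main results

Let $R(T)=\sum_{t<T}\big(V^*(\rho)-V^{\pi_t}(\rho)\big)$ be the regret for the unregularized problem. When $v_{\min}>0$, define
$$\chi=\max\Big\{\frac{V^{g[s\to b]}(s)}{V^*(s)}:\ g\text{ deterministic and optimal},\ (s,b)\text{ suboptimal}\Big\}\in(0,1).$$

**Theorem 1.** Suppose that
$$\alpha\,v_{\min}\ge3000\log(A/\mu).\tag{4}$$
For every $\theta_0$, the iterates (3) almost surely satisfy the following.

1. $R(T)\le T^{\chi+o(1)}$.
2. If the optimal policy $\pi^*$ is unique, then for every $s$ and every $b\ne\pi^*(s)$,
$$\lim_{T\to\infty}\frac{\log\sum_{t<T}\pi_t(b|s)}{\log T}=\frac{V^{\pi^*[s\to b]}(s)}{V^*(s)},\qquad\limsup_{t\to\infty}\pi_t(b|s)=1.$$
In particular, $R(T)=T^{\chi+o(1)}$ and $\frac1T\sum_{t<T}\pi_t\to\pi^*$, while $\pi_t$ does not converge.

**Theorem 2.** For every $\theta_0$, the following hold.

1. If some state $s$ has a unique optimal action $a$ and $2\alpha Q^*_\lambda(s,a)<1$, then $\liminf_T\mathbb E R(T)/T>0$.
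2. Consider a two-armed bandit with $\gamma=0$ and $r_1>r_2>0$. If $2\alpha r_1<1$, the expected regret is linear. If $2\alpha r_1>1$, then almost surely
$$R(T)\le T^{\max\{r_2/r_1,\ 1/(2\alpha r_1)\}+o(1)}.$$

### A. Discussion

The example in [1] has $r=(2,1)$ and $\lambda=1$, so $\pi^*_\lambda$ plays the worse arm with probability $1/(1+e)\approx0.27$. For $\eta/B<1/4$ the regret is linear. For $1/4<\eta/B<1/2$ the average probability of the worse arm tends to zero.

Suppose that the rewards lie in $[\bar r/2,\bar r]$, that $\lambda\log A\le\bar r$, and that $\pi^*$ is unique. Within Assumption 2, the regret is linear if $\eta/B<(1-\gamma)^2/(4\bar r)$. It is sublinear if $\eta/B\ge6000(1-\gamma)^2\log(A/\mu)/\bar r$. So (4) is sharp up to a logarithmic factor. The step-sizes allowed in [1] lie in the first regime.

Adding a constant to all rewards changes neither $\pi^*$, nor $\pi^*_\lambda$, nor the exact gradient, but it increases $v_{\min}$. Hence, for every MDP and all $\eta,B,\lambda$ satisfying our two assumptions, a large enough shift makes (4) hold. For small $\eta$, exact PG then converges to $\pi_\lambda^*$, while its unbiased stochastic version solves the unregularized problem on average.

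The results are asymptotic. We do not bound the time at which this behavior begins, and $\chi$ is close to $1$ when the gaps are small relative to the values. The constant in (4) is not optimized. The estimator has no baseline, as in [1], and this is essential to the mechanism.

Section VI analyzes one contest between two actions. Section VII shows that the trajectory eventually splits into separate contests. Section VIII combines these steps. Theorem 2 is proved in Appendix B.

## VI. A contest between two actions

Assume $v_{\min}>0$. A *frame* $D=(g,s,b)$ consists of a deterministic policy $g$, a state $s$ and a *challenger* $b\ne a:=g(s)$. Put $D(s)=\{a,b\}$, and $D(x)=\{g(x)\}$ for $x\ne s$. Write $\pi_a=\pi(a|s)$ and $\pi_b=\pi(b|s)$, and define
$$z=\log\frac{\pi_a}{\pi_b},\qquad w=e^{|z|},\qquad\omega(x)=1-\pi(D(x)|x),\qquad I(x)=\prod_{j\in D(x)}\frac{\pi(j|x)}{\omega(x)},$$
$$\ell=\min_xI(x),\qquad\omega=\max_x\omega(x),\qquad\delta=\max_x\big(1-\max_j\pi(j|x)\big).$$
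If $A=2$, then $I(s)=\infty$. The *level* $\ell$ measures how negligible the actions outside the frame are.

We always take $\ell$ larger than a suitable constant. Then the greedy (most likely) actions lie in the frame and have probability at least $1/3$. Also $\min(\pi_a,\pi_b)\in[\frac1{3w},\frac1w]$ and $\pi_a\pi_b\in[\frac1{5w},\frac1w]$. Since $\omega(s)^2=\pi_a\pi_b/I(s)$, and $\omega(x)=1/(1+I(x))$ for $x\neq s$, we obtain
$$\frac1{3\max(w,I(x))}\le\omega(x)\le\frac1{\sqrt{I(x)\min(w,\ell)}},\qquad\delta\le\frac1w+\omega.\tag{5}$$

The *censored process* follows (3) but discards every sample outside $D$. Let $\Gamma(x)$ be $\alpha$ times the sum of the retained $G_i$ at $x$. One step raises $\sum_{j\in D(x)}\theta(x,j)$ by $\Gamma(x)\omega(x)$. It lowers each other logit at $x$ by an amount between $0$ and $\Gamma(x)\omega(x)$. Hence, whenever $I(x)<\infty$,
$$\Gamma(x)\omega(x)\le\Delta\log I(x)\le3\Gamma(x)\omega(x).\tag{6}$$
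In particular, $\ell_t$ is nondecreasing.

This section concerns the censored process. Put
$$\kappa_a=\frac1{2\alpha V^g(s)},\qquad\kappa_b=\frac1{2\alpha V^{g[s\to b]}(s)}.$$
Every statement remains true with $a,b$ exchanged and $z$ replaced by $-z$.

**Lemma 3.** Let $\xi=\kappa_a/\min(\kappa_b,1)$ and fix $\epsilon>0$. Each conclusion below holds with probability at least $1-CT^{-c}$.

1. Fix $y$ with $\xi\le y<1$. If $e^{-z_0}\le T^y$ and $\ell_0\ge T^{y+2\epsilon}$, then
$$\max_{t\le T}e^{-z_t}\le T^{y+\epsilon},\qquad\sum_{t<T}\pi_t(b|s)\le T^{y+\epsilon}.$$
2. Suppose that $\kappa_a<\kappa_b<1$ and $2\epsilon<\xi$. If $\ell_0\ge T^{1+\epsilon}$ and $T^{-\xi+2\epsilon}\le e^{z_0}\le T^{1-\epsilon}$, then every $t$ with $e^{z_t}\ge T$ satisfies
$$\max_{k<t}e^{-z_k}>T^{\xi-\epsilon},\qquad\sum_{k<t}\pi_k(b|s)>T^{\xi-2\epsilon}.$$
3. If $\kappa_a,\kappa_b<1/2$, then $\sum_{t<T}w_t^{-1/2}\le T^{1/2+\epsilon}$.

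### A. Helpful lemmas

The increment $\Delta z$ is a sum of $B$ conditionally independent copies of
$$\zeta=\begin{cases}\alpha G\,(2\pi_b+\omega(s))&\text{if }(s,a)\text{ is sampled},\\-\alpha G\,(2\pi_a+\omega(s))&\text{if }(s,b)\text{ is sampled},\\0&\text{otherwise.}\end{cases}$$
Note that $|\zeta|\le2\alpha G$. As $z,\ell\to\infty$, the policy tends to $g$, so $\mathbb E[G\mid s,a]\to V^g(s)$. A sample of $(s,b)$ has $\zeta\le-\alpha\lambda z$. For fixed $p\in(0,1]$, Lemma 1 therefore gives
$$\mathbb E_te^{p\zeta}-1=d_t(s)\Big[\frac p{\kappa_a}\Big(\pi_b+\frac{\omega(s)}2\Big)(1+o(1))-\pi_b(1+o(1))\Big]\tag{7}$$
as $z,\ell\to\infty$. The same expansion holds with $\zeta$ replaced by $\min(\zeta,1/B)$.

**Lemma 4.**

1. $\mathbb E_t(\Delta e^z)_+\le C\pi_a(1+w\,\omega(s))$.
2. If $p\in(0,1]$ and $p<\kappa_a$, there is $z_*>0$ such that $\mathbb E_t\Delta e^{pz}\le-cw^{p-1}$ for $z_*<z\le\log(c\ell)$, and $\mathbb E_t\Delta e^{pz}\le C/w$ for $z\le z_*$.

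*Proof.* For $p\in(0,1]$ we have $\mathbb E_t(\Delta e^{pz})_+\le e^{pz}\big((\mathbb E_te^{p\zeta_+})^B-1\big)$. For $z\ge0$, Lemma 1 bounds this by $Cw^p(w^{-1}+\omega(s))$. For $z<0$, it gives the bound $Cw^{-p}\pi_a^{1-2p\alpha\lambda}\le C/w$, by Assumption 2. These bounds prove part 1 and the last claim of part 2.

For the remaining claim, note that $\omega(s)/\pi_b\le3\sqrt{w/\ell}$. For large $z_*$ and small $c$, (7) thus gives $\mathbb E_te^{p\zeta}\le1-c/w$. The $B$-th power obeys the same bound. ∎

**Lemma 5.** Let $\kappa_a<p\le1$. There is $z_*>0$ with the following property. For an interval $J=[t_1,t_2)$ between stopping times and for large $W$, put $N=1+B\,\mathbb E\sum_Jw^{-1}\mathbf 1\{z>\log W\}$. Then
$$\mathbb E\sum_Jw^{p-1}\mathbf 1\{z_*<z\le\log W\}\le\frac{2(eW)^pN}{B\mu(p/\kappa_a-1)}.$$
Moreover, $\mathbb E\sum_Jw^{p-1}\mathbf 1\{-\bar z\le z\le\log W\}\le CW^pN$ for every fixed $\bar z\ge0$.

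*Proof.* Let $f(z)$ be $e^{pz}$ with $z$ clipped to $[z_*,1+\log W]$. We bound its drift from below.

- If $z\le z_*$, the drift is nonnegative.
- If $z>\log W$, then $f$ can decrease only when $(s,b)$ is sampled. The drift is at least $-B(eW)^p/w$.
- If $z_*<z\le\log W$, then $f(z_{t+1})\ge e^{pz}\prod_ie^{p\min(\zeta_i,1/B)}$. By (7) and Bernoulli's inequality, the drift is at least $\frac12B\mu(p/\kappa_a-1)w^{p-1}$ for large $z_*$ and $\ell$.

Summing over $J$ and using $0\le f\le(eW)^p$ proves the first claim.

Now let $z\in[-\bar z,z_*]$. With probability at least $c$, all $B$ samples are $(s,a)$ and have $\hat Q\le C$. Such a step raises $z$ by an amount in $[c,C]$, because $G\ge-\lambda\log\pi_a\ge c$. So, with probability at least $c$, the process visits $(z_*,z_*+C]$ within a bounded number of steps. It follows that
$$\mathbb E\sum_J\mathbf 1\{-\bar z\le z\le z_*\}\le C+C\,\mathbb E\sum_J\mathbf 1\{z_*<z\le z_*+C\}.$$
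The first claim bounds the right-hand side by $CW^pN$. ∎

### B. Proof of Lemma 3

We may assume that $T$ is large.

*Part 1.* Choose $p<\min(\kappa_b,1)$ and $p'\in(\kappa_a,1]$ with $p'\le p(y+\epsilon/2)$. Let $M=T^{y+\epsilon}$. Let $\nu$ be the minimum of $T$ and the first time that $e^{-z}>M$. Apply Lemma 4 with $a,b$ exchanged, and then Lemma 5 with exponent $p'$ and $W=T$, for which $N\le1+B$. This gives
$$\mathbb Ee^{-pz_\nu}+c\,\mathbb E\sum_{t<\nu}w^{p-1}\mathbf 1\{z<-z_*\}\le e^{-pz_0}+C\,\mathbb E\sum_{t<T}\frac{\mathbf 1\{z\ge-z_*\}}w\le CM^pT^{-p\epsilon/2}.$$
Before $\nu$, we have $\pi_b\le M^{1-p}w^{p-1}$ if $z<-z_*$, and $\pi_b\le C/w$ otherwise. Hence $\mathbb E\sum_{t<\nu}\pi_b\le CMT^{-p\epsilon/2}$. Markov's inequality gives both conclusions.

*Part 2.* Let $W=T^{\xi-\epsilon}$, and let $\nu$ be the first time that $e^z\ge T$ or $e^{-z}>W$. Since $\xi\kappa_b=\kappa_a$, we can choose $p<\kappa_a$ and $p'\in(\kappa_b,1]$ with $p'(\xi-\epsilon)<p$. Apply Lemma 4, and then Lemma 5 with $a,b$ exchanged and $J=[0,\nu)$, for which $N=1$. We get
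$$T^p\,\mathbb P(\nu<\infty,\ e^{z_\nu}\ge T)\le e^{pz_0}+C\,\mathbb E\sum_{t<\nu}\frac{\mathbf 1\{z\le z_*\}}w\le T^{p(1-\epsilon)}+CW^{p'}.$$
This probability is therefore at most $CT^{-c}$.

Before $\nu$ we have $w\le\ell$, so $w\,\omega(s)\le1$, and Lemma 4 gives $\mathbb E_t(\Delta e^{-z})_+\le C\pi_b$. Stop the process also when $\sum\pi_b$ exceeds $WT^{-\epsilon}$. The stopped $e^{-z}$ has mean at most $CWT^{-\epsilon}$, so
$$\mathbb P\Big(\nu<\infty,\ e^{-z_\nu}>W,\ \sum_{t<\nu}\pi_b\le WT^{-\epsilon}\Big)\le CT^{-\epsilon}.$$
The conclusion holds outside these two events.

*Part 3.* Apply Lemma 5 to both actions with $p=1/2$ and $W=T$. The times with $w>T$ contribute at most $\sqrt T$. The sum thus has mean at most $C\sqrt T$, and Markov's inequality applies. ∎

## VII. Separation of successive contests

In this section we assume (4) and $(S,A)\ne(1,2)$, so that $\ell<\infty$. Put $m=\alpha v_{\min}$. Then $m\ge12$, and $\kappa_a,\kappa_b\le1/(2m)$ in every frame.

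An *epoch* starts from a parameter and a frame $D$, with initial level $L=\ell_0$. It is *admissible* if $L\ge L_*$ and $w_0\le3A^2L$, where $L_*$ is a large constant. It ends with the first iteration $\tau$ that contains a sample outside $D$. The true and censored processes agree up to and including $\theta_\tau$.

The exit is *clean* if exactly one sample $(x,j)$ of iteration $\tau$ differs from the greedy policy $g'$ of $\theta_\tau$, with ties broken by a fixed rule. In that case the next epoch starts from $\theta_{\tau+1}$ with the frame $D'=(g',x,j)$. Primes denote its initial quantities. We say that an event holds *with high probability* (w.h.p.) if its probability, given the start of the epoch, is at least $1-CL^{-c}$.

**Lemma 6.** Almost surely, after a finite time the trajectory is an infinite sequence of admissible epochs with clean exits. Their starting times $t_n$ and initial levels $L_n$ satisfy the following.

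1. Any given statement that holds w.h.p. in an admissible epoch holds in all but finitely many of these epochs.
2. $L_n\ge e^{cn}$ for large $n$, and both $t_n$ and $t_{n+1}$ equal $L_n^{1+o(1)}$.

### A. Helpful lemmas

We first record two estimates. Let $F$ be the event that no sample of the current iteration is discarded. As $\ell\to\infty$, we have $\mathbb E_t[\Gamma(x)\mathbf 1_F]=B\alpha d_t(x)V_\lambda^{\pi_t}(x)-o(1)$. Combine this with (6) and $1-e^{-y}\ge y-y^2/2$. For large $\ell$ and all $u\in(0,1]$,
$$\mathbb E_t\big[-\Delta\big(I(x)^{-u}\big)\,\mathbf 1_F\big]\ge\tfrac12umB\,d_t(x)\,\omega(x)\,I(x)^{-u}.\tag{8}$$

Next, consider a clean exit through $(x,j)$, and put $Y=3\delta_\tau^2/\pi_\tau(j|x)$. At $\theta_\tau$, replacing $D$ by $D'$ changes $I$ only at $s$ and $x$. Each new value is at least $1/Y$, because greedy actions have probability at least $1/3$ and $\pi_\tau(j|x)\le\delta_\tau$. All samples of iteration $\tau$ lie in $D'$, so by (6) this update can only increase the values of $I$ for $D'$. Hence, for every $q>0$,
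$$L'\ge1/Y,\qquad\sum_yI'(y)^{-q}\le\sum_yI_\tau(y)^{-q}+2Y^q.\tag{9}$$

**Lemma 7.** Fix $\beta\ge0$ and $h>0$ with $\beta+h\le1/3$. For large $L$, the censored process satisfies
$$\mathbb E\sum_{t\ge0}\delta_t^{\beta+h}\omega_t^{1-\beta}\le\frac{200\,L^{-h}}{hmB\mu^3}.$$

*Proof.* We split the times into two classes.

*Times with $w\ge\ell$.* By (5), $\delta\le4\omega$, and the summand is at most $4^{1/3}\sum_x\omega(x)(L\,I(x))^{-h/2}$. Summing (8) with $u=h/2$ bounds the expected total by $7SL^{-h}/(hmB\mu)$.

*Times with $w<\ell$.* Put $p=(1-\beta)/2-h\in[1/6,1/2)$. For $k\ge1$, let $W=2^kL$ and $J=\{t:W/2\le\ell_t<W\}$. By (5), $\delta\le2/w$ and $\omega\le(w\ell)^{-1/2}$. On $J$ the summand is therefore at most $2W^{-p-h}w^{p-1}\mathbf 1\{w\le W\}$.

We now bound the quantity $N$ of Lemma 5. If $t\in J$ and $w>W$, then (5) gives $1/w\le3\sum_x\omega(x)\mathbf 1\{I(x)<W\}$. Summing (8) with $u=1$ from the start of $J$ gives
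$$\mathbb E\sum_J\omega(x)\mathbf 1\{I(x)<W\}\le\frac4{mB\mu}.$$
So $N\le1+12S/(m\mu)\le2S/\mu$ for both actions.

Apply Lemma 5 to both actions, using $p/\kappa-1\ge m/4$. For the remaining bounded range of $z$, apply its second claim with exponent $1/8$. For large $L$,
$$\mathbb E\sum_Jw^{p-1}\mathbf 1\{w\le W\}\le\frac{32\sqrt e\,SW^p}{mB\mu^2}+CW^{1/8}\le\frac{55\,SW^p}{mB\mu^2}.$$
Since $\sum_{k\ge1}2^{-kh}\le1/(h\log2)$, this class contributes at most $160SL^{-h}/(hmB\mu^2)$. Adding the two classes and using $S\le1/\mu$ finishes the proof. ∎

**Lemma 8.** In an admissible epoch, $\tau<\infty$ almost surely. For each $\epsilon>0$, w.h.p. the exit is clean and
$$\tau<L^{1+\epsilon},\qquad\sum_{t\le\tau}\omega_t\le L^\epsilon,\qquad\delta_\tau\le L^{-1+\epsilon},$$
$$L^{1-\epsilon}\le L'\le L^{1+\epsilon},\qquad(L')^{-\epsilon}\le e^{z'}\le(L')^{1-\alpha\lambda/2}.$$

*Proof.* Write $X\preceq X'$ if, for each $\epsilon>0$, $X\le L^\epsilon X'$ w.h.p.

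*Duration.* The conditional probability of exit at time $t$ lies in $[\mu\omega_t,B\omega_t]$. Thus $\mathbb E\sum_{t\le\tau}\omega_t\le1/\mu$.

Choose $x_0$ with $I_0(x_0)=L$, and put $K_t=\max(I_t(x_0),w_t)$. By (5), $K\omega\ge1/3$. Then (6) and Lemma 4 give $\mathbb E_t(\Delta K)_+\le CK\omega$ for the censored process. For $p\in(0,1]$, concavity yields, on $\{\tau\ge t\}$,
$$\mathbb E_t\big[K_{t+1}^p\mathbf 1\{\tau>t\}\big]\le K_t^p(1-\mu\omega_t+pC\omega_t).$$
So $K_t^p\mathbf 1\{\tau\ge t\}$ is a supermartingale for small $p$. Since $K_0\le3A^2L$, the supremum $\sup_{t\le\tau}K_t$ is almost surely finite and is $\preceq L$. The inequality $\tau+1\le3\sup_{t\le\tau}K_t\sum_{t\le\tau}\omega_t$ now gives $\tau<\infty$ and $\tau\preceq L$.

*The exit.* Both $\mathbb E\delta_\tau^{1/3}$ and the probability of an unclean exit are at most $B^2\,\mathbb E\sum_t\omega_t\delta_t^{1/3}$. By Lemma 7, this is at most $CL^{-1/3}$. So the exit is clean w.h.p., and $\delta_\tau\preceq1/L$.

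Let $(x,j)$ be the exit pair. Since $\tau\preceq L$, a union bound over the iterations gives $1/\pi_\tau(j|x)\preceq L$. By Lemma 1, it also shows that the largest $G$ in the epoch is $\preceq1$.

*The new level.* By (9), $L\preceq L'$. The nongreedy one of $a,b$ lies outside $D'$ and has probability at least $1/(3w_\tau)$. At $\theta_\tau$, the value of $I(s)$ for $D'$ is therefore at most $3w_\tau$ if $x\ne s$, and at most $9\delta_\tau w_\tau^2$ if $x=s$. Both bounds are $\preceq L$. By (6), the last update multiplies this value by at most $\exp(3\alpha\delta_\tau\sum_iG_i)$, which is at most $2$ w.h.p. Hence $L'\preceq L$.

*The new odds.* Put $y=-\log\pi_\tau(j|x)$. Before the last update, the variable $z$ of $D'$ lies in $[y-\log3,y]$. The exit sample subtracts between $\alpha G$ and $2\alpha G$, where $G=\lambda y+\hat Q$. The other samples add between $0$ and $2\alpha\delta_\tau\sum_iG_i$, which is at most $1$ w.h.p. By Assumption 2,
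$$-\log3-2\alpha\hat Q\le z'\le(1-\alpha\lambda)y+1.$$
The exit sample satisfies $\mathbb E[e^{\hat Q/\lambda};\text{clean}]\le CB\,\mathbb E\sum_{t\le\tau}\omega_t\le C$, so $e^{-z'}\preceq1$. The upper bound on $z'$ follows from $e^y\preceq L\preceq L'$. ∎

The next lemma shows that the levels tend to grow. It is the only place where the full strength of (4) is needed.

**Lemma 9.** Let $\Lambda=(100/\mu^3)^6$ and $q=1/\log(3A\Lambda^3)$. Put $\Phi_t=\sum_xI_t(x)^{-q}$ and $\Psi=\Phi_0+L^{-q}$. In an admissible epoch,
$$\mathbb E[\Psi';\text{clean}]\le\frac{S+1}{S+2}\,\Psi.$$

*Proof.* We have $84\le1/q\le123\log(A/\mu)$, so (4) gives $qm\ge8e$. Sum over the exit time and the exit pair, using $\sum_{j\notin D(x)}\pi(j|x)^{1-q}\le A^q\omega(x)^{1-q}$. This gives
$$\mathbb E[Y^q;\text{clean}]\le(3A)^qB\,\mathbb E\sum_{t\le\tau}\sum_xd_t(x)\,\delta^{2q}\omega(x)^{1-q}.$$
The definition of $I$ gives $\omega(x)I(x)\le\delta/\omega(x)$ whenever $\omega(x)>0$. Separating the cases $\delta\le\Lambda\omega(x)$ and $\delta>\Lambda\omega(x)$, we find
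$$\delta^{2q}\omega(x)^{1-q}\le\Lambda^{3q}\omega(x)I(x)^{-q}+\Lambda^{-1/6}\delta^{2q+1/6}\omega^{5/6-q}.$$
For the first term, sum (8) with $u=q$ over $t\le\tau$. The left-hand sides telescope to $\Phi_0-\mathbb E\Phi_\tau$. For the second term, use Lemma 7 with $h=q$ and $\beta=q+1/6$. Since $(3A\Lambda^3)^q=e$,
$$4\,\mathbb E[Y^q;\text{clean}]\le\frac{8e}{qm}(\Phi_0-\mathbb E\Phi_\tau)+\frac{800e\,\Lambda^{-1/6}}{qm\mu^3}L^{-q}\le\Psi-\mathbb E\Phi_\tau.$$
Finally, $\Psi'\le(S+1)(L')^{-q}$ and (9) give
$$\tfrac{S+2}{S+1}\Psi'\le\Psi'+(L')^{-q}\le\Phi_\tau+4Y^q.$$
Taking expectations proves the claim. ∎

### B. Proof of Lemma 6

A *run* starts with an admissible epoch. It continues as long as the exits are clean and the new epochs are admissible. By Lemma 9 and Jensen's inequality, for every $u>0$,
$$\mathbb E[L_n^{-u};\text{the run reaches epoch }n]\le Ce^{-cn}L_0^{-\min(u,q)}.\tag{10}$$
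By Lemma 8, epoch $n$ ends the run with conditional probability at most $CL_n^{-c}$. Summing (10) shows that a run with large enough $L_0$ is infinite with probability at least $1/2$.

Such a run can be started whenever $\delta$ is small enough. Take $g$ greedy, and let $(s,b)$ be the nongreedy pair with the largest $\pi(b|s)$. Then $\pi_b\ge\delta/A$, so
$$\ell\ge\frac{\pi_b}{3\delta^2}\ge\max\Big\{\frac1{3A\delta},\frac w{3A^2}\Big\}.$$

Small values of $\delta$ are reached from everywhere. With probability at least $(\mu/A)^B$, an iteration samples only the greedy action at a prescribed state. If this action has probability $1-u$, then $G\ge\lambda u$, so its log-odds increase by at least $\alpha\lambda u^2$. The other states do not change. Hence any prescribed bound on $\delta$ is reached in a bounded number of steps, with probability bounded below uniformly in $\theta$. By the strong Markov property, some run is almost surely infinite.

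Part 1 and the bound $L_n\ge e^{cn}$ follow from (10) and the Borel–Cantelli lemma.

By Lemma 9, $\Psi_n$ is a supermartingale if it is set to zero after the run ends. Its maximal inequality bounds the conditional probability of $\inf_{n\ge k}L_n<L_k^{1-\epsilon}$ by $(S+1)L_k^{-q\epsilon}$. By (10) and Borel–Cantelli, $\max_{k\le n}L_k\le L_n^{1+o(1)}$. Adding the durations from Lemma 8 gives $t_{n+1}\le L_n^{1+o(1)}$.

Conversely, by Borel–Cantelli, no pair with $\pi_t(j|x)<t^{-1-\epsilon}$ is sampled at a large time $t$. The exit pair of epoch $n$ has probability at most $\delta_\tau\le L_n^{-1+o(1)}$. Hence $t_{n+1}\ge L_n^{1-o(1)}$. Since $L_{n+1}=L_n^{1+o(1)}$ by Lemma 8, part 2 follows. ∎

## VIII. Proof of Theorem 1

First let $(S,A)\ne(1,2)$. Consider the epochs of Lemma 6, with frames $(g_n,s_n,b_n)$, and let $\epsilon$ be arbitrarily small. By Lemmas 6 and 8, every late epoch satisfies
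$$L_n^{-\epsilon}\le e^{z_0}\le L_n^{1-\alpha\lambda/2},\qquad\tau<L_n^{1+\epsilon},\qquad w_\tau\ge\frac1{3\delta_\tau}\ge L_n^{1-2\epsilon}.\tag{11}$$
The conclusions of Lemma 3, with $T$ a fixed power of $L_n$, also hold up to time $\tau$ in every late epoch that meets their hypotheses. Only $O(\log t)$ epochs start before time $t$, and their levels are at most $t^{1+o(1)}$.

**Step 1: Each late epoch is a policy improvement step.** We have $g_{n+1}\in\{g_n,g_n[s_n\to b_n]\}$. Suppose that these two policies have different values at $s_n$. Apply part 1 of Lemma 3 with the better action in the role of $a$, with $T=\lceil L_n^{1+\epsilon}\rceil$ and $y=\max(\xi,1-\alpha\lambda/2)<1$. The odds in favor of the worse action stay at most $T^{y+\epsilon}<L_n^{1-2\epsilon}$. By (11), the better action is greedy at the exit.

By (1), $V^{g_n}$ is therefore eventually nondecreasing in every coordinate. There are finitely many deterministic policies, so $V^{g_n}$ and $Q^{g_n}$ are eventually equal to fixed functions $V$ and $Q$.

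**Step 2: Every pair is sampled at every scale.** Fix $x$ and consider $\sigma_t$ from Lemma 2. During epoch $n$, if $x\ne s_n$, then $\Delta\sigma\le L_n^{1/A-1}$. If $x=s_n$, then $\omega(x)\le(wL_n)^{-1/2}$, so
$$\Delta\sigma\le\big(w^{-1}\omega(x)^{A-2}\big)^{1/A}\le w^{-1/2}L_n^{1/A-1/2}.$$
By (11) and part 3 of Lemma 3, the epoch adds at most $L_n^{1/A+o(1)}$ to $\sigma$ in both cases. Together with Lemma 2, this gives $\sigma_t=t^{1/A+o(1)}$. The second claim of Lemma 2 now shows that, for all large $T$, every pair is sampled during $[T^{1-2\epsilon},T^{1-\epsilon}]$.

**Step 3: The policies $g_n$ become optimal.** Suppose that $Q(x,j)>V(x)$. Then $j\ne g_n(x)$ for all large $n$. Every sample lies in the frame of its own epoch or of the next one. By Step 2, $(x,j)$ is therefore the challenger infinitely often. By Step 1 and (1), the value would then increase, which is a contradiction. So $Q(x,j)\le V(x)$ for all pairs, and $V=V^*$.

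**Step 4: Upper bound.** Fix a suboptimal pair $(s,b)$ and a late epoch. If $(s,b)$ is not the challenger, it lies outside the frame. Its probabilities then sum to at most $\sum_{t\le\tau}\omega_t\le L_n^{o(1)}$ over the epoch.

If it is the challenger, then $\xi=V^{g_n[s\to b]}(s)/V^*(s)\le\chi$. By (11), part 1 of Lemma 3 applies with $y=\xi$ and bounds the sum by $L_n^{\xi+o(1)}$. Summing over the epochs and using (1) proves part 1 of the theorem and the upper bound in part 2.

**Step 5: Lower bound.** Let $\pi^*$ be unique, so that $g_n=\pi^*$ for large $n$. By Step 2 and Lemma 6, for all large $T$ the pair $(s,b)$ is the challenger in an epoch with $L_n\ge T^{1-3\epsilon}$ and $t_{n+1}\le T$. At its exit, $e^z\ge L_n^{1-2\epsilon}$.

Apply part 2 of Lemma 3 with $L_n^{1-2\epsilon}$ in place of $T$. It gives $\sum_{t<T}\pi_t(b|s)\ge T^{\xi-O(\epsilon)}$. It also gives a time in this epoch at which $e^{-z}\ge T^{\xi-O(\epsilon)}$, and at that time $\pi_t(b|s)=1-o(1)$. This proves part 2.

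**The case $(S,A)=(1,2)$.** Here no sample is discarded and $\ell=\infty$. Let $a$ be the optimal action. Apply Lemma 3 along $T=2^k$ and use Borel–Cantelli. Part 1 gives the upper bound. Part 3 gives $\max_{t<T}w_t\ge T^{1-2\epsilon}$, and by part 1 this maximum occurs with $z>0$. Part 2, with $T^{1-2\epsilon}$ in place of $T$, gives the remaining claims. ∎

## IX. Conclusion

With a constant step-size, the policy learned by entropy-regularized stochastic PG is not determined by the objective that it differentiates. Above a threshold in $\eta/B$, the unbounded entropy reward keeps reopening each decision, and the unregularized values determine how long each decision lasts. The result is policy iteration for the unregularized MDP, with a regret exponent that is free of all algorithmic parameters. We have not determined the exact threshold for general MDPs, the behavior when $2\alpha\lambda\ge1$, or the corresponding picture for the trajectory-based estimator of [1].

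## References

[1] Y. Ding, J. Zhang, H. Lee, and J. Lavaei, "Beyond exact gradients: Convergence of stochastic soft-max policy gradient methods with entropy regularization," arXiv:2110.10117.

[2] R. J. Williams and J. Peng, "Function optimization using connectionist reinforcement learning algorithms," *Connection Science*, 1991.

[3] J. Mei, C. Xiao, C. Szepesvári, and D. Schuurmans, "On the global convergence rates of softmax policy gradient methods," *ICML*, 2020.

[4] S. Cen, C. Cheng, Y. Chen, Y. Wei, and Y. Chi, "Fast global convergence of natural policy gradient methods with entropy regularization," *Operations Research*, 2022.

[5] M. Lu, M. Aghaei, A. Raj, and S. Vaswani, "Towards principled, practical policy gradient for bandits and tabular MDPs," arXiv:2405.13136.

[6] S. Labbi, D. Tiapkin, P. Mangold, and E. Moulines, "Beyond softmax and entropy: Convergence rates of policy gradients with $f$-SoftArgmax parameterization & coupled regularization," arXiv:2601.12604.

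[7] S. Labbi, P. Mangold, D. Tiapkin, and E. Moulines, "Refined analysis of entropy-regularized actor-critic," arXiv:2605.24357.

[8] W. Chung, V. Thomas, M. C. Machado, and N. Le Roux, "Beyond variance reduction: Understanding the true impact of baselines on policy optimization," *ICML*, 2021.

[9] J. Mei, B. Dai, C. Xiao, C. Szepesvári, and D. Schuurmans, "Understanding the effect of stochasticity in policy optimization," *NeurIPS*, 2021.

[10] J. Mei, B. Dai, A. Agarwal, S. Vaswani, A. Raj, C. Szepesvári, and D. Schuurmans, "Small steps no more: Global convergence of stochastic gradient bandits for arbitrary learning rates," *NeurIPS*, 2024.

[11] S. Robertson, T. Chu, B. Dai, D. Schuurmans, C. Szepesvári, and J. Mei, "REINFORCE converges to optimal policies with any learning rate," *NeurIPS*, 2025.

[12] D. Baudry, E. Johnson, S. Vary, C. Pike-Burke, and P. Rebeschini, "Does stochastic gradient really succeed for bandits?" *NeurIPS*, 2025.

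[13] J.-P. Bouchaud, "Weak ergodicity breaking and aging in disordered systems," *Journal de Physique I*, 1992.

[14] S. Janson, "Limit theorems for triangular urn schemes," *Probability Theory and Related Fields*, 2006.

[15] M. Menshikov, S. Popov, and A. Wade, *Non-homogeneous Random Walks*. Cambridge University Press, 2016.

[16] S. Kakade and J. Langford, "Approximately optimal approximate reinforcement learning," *ICML*, 2002.

## Appendix A. Properties of the stochastic PG

### A. Proof of Lemma 1

Every term of $\hat Q$ is nonnegative. The formula for the mean, which is due to [1], follows from $\mathbb P(H\ge h)=\gamma^{h/2}$.

For $u\in[0,1]$, concavity gives $\sum_j\pi(j|x)^{1-u}\le A^u$. Bound $\hat Q$ by the sum over an infinite rollout and condition successively, with $u=\gamma^{h/2}$ at step $h$. This gives
$$\mathbb E[e^{\hat Q/\lambda}\mid x,j]\le\exp\Big(\frac{\bar r/\lambda+\log A}{1-\sqrt\gamma}\Big).$$
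The conditional bound for $G$ follows from (2). Averaging it over $(x,j)$ gives $\mathbb Ee^{G/\lambda}\le CA$. The last claim follows because $2\alpha<1/\lambda$. ∎

### B. Proof of Lemma 2

Constants in this proof may depend on $\theta_0$. The update preserves $\sum_j\theta(x,j)$, which we normalize to zero. Put $Z=\sum_je^{\theta(x,j)}$ and $U_j=e^{-\theta(x,j)}$. Then
$$\Delta\sigma=1/Z=U_j\,\pi(j|x)\le1,\qquad Z\le A\big(\max_jU_j\big)^{A-1}.$$
One update multiplies $U_j$ by at most $\exp\big(\alpha\pi(j|x)\sum_iG_i\big)$. By Lemma 1,
$$\mathbb E_t(\Delta U_j)_+\le C\,U_j\,\pi(j|x)=C\,\Delta\sigma.\tag{12}$$
Let $\nu_k$ be the first time that $\sigma_t\ge2^k$. Then $\mathbb E\sup_{t\le\nu_k}U_j\le C2^k$. By Borel–Cantelli, these suprema are at most $k^22^k$ for large $k$. Hence $\nu_k\le(2^k+1)A(k^22^k)^{A-1}$, which proves the first claim.

Let $\nu$ be the first time $t\ge\nu_k$ at which $(x,j)$ is sampled. Each iteration samples this pair with probability at least $\mu\pi_t(j|x)$, so $\mathbb E\sum_{\nu_k\le t\le\nu}\pi_t(j|x)\le1/\mu$. By (12) and concavity, $U_j^p\mathbf 1\{\nu\ge t\}$ is a supermartingale from time $\nu_k$ on, for small $p>0$.

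Outside an event of probability $C2^{-ck}$, we thus have $U_j\le2^{k(1+\epsilon)}$ on $[\nu_k,\nu]$ and $\sum_{\nu_k\le t\le\nu}\pi_t(j|x)\le2^{k\epsilon}$. In that case $\nu<\infty$ and $\sigma_\nu\le2^k+1+2^{k(1+2\epsilon)}$. Since $\epsilon$ is arbitrary, Borel–Cantelli gives the second claim. ∎

## Appendix B. Proof of Theorem 2

*Part 1.* Put $u=1-\pi_t(a|s)$ and $X_t=(1-u)/u$. Let $\Gamma$ be $\alpha$ times the sum of $G_i$ over the samples of $(s,a)$.

Suppose that $u\le1/2$, and consider the gap $\theta(s,a)-\theta(s,j)$ for $j\ne a$. A sample of $(s,a)$ raises it by at most $2u\alpha G$. A sample of $(s,j)$ lowers it by at least $\alpha\lambda\log(1/\pi_t(j|s))$. No other sample raises it. Hence $X_{t+1}\le X_te^{2u\Gamma}$.

Let $F$ be the event that some $(s,j)$ with $j\ne a$ and $\pi_t(j|s)\ge u^{1+\alpha\lambda}$ is sampled. On $F$,
$$X_{t+1}\le\pi_t(a|s)\,\pi_t(j|s)^{\alpha\lambda-1}e^{2u\Gamma}\le u^{(\alpha\lambda)^2}X_te^{2u\Gamma}.$$
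As $u\to0$, the conditional probability of $F$ is $Bd_t(s)u(1+o(1))$. Lemma 1 therefore gives
$$\mathbb E_t\Delta X\le X_t\,u\,Bd_t(s)\big(2\alpha Q^*_\lambda(s,a)-1+o(1)\big).$$
Since $X_tu\to1$, there is $X_*$ such that $\mathbb E_t\Delta X\le-c$ whenever $X_t>X_*$. When $X_t\le X_*$, the bound $X_{t+1}\le X_te^{2\alpha\sum_iG_i}$ gives $\mathbb E_t\Delta X\le C$. Thus
$$0\le\mathbb EX_T\le X_0-cT+C\,\mathbb E\,\#\{t<T:X_t\le X_*\}.$$
By (1), each time with $X_t\le X_*$ contributes at least a positive constant to the regret.

*Part 2.* For $\gamma=0$, the better arm $a$ has $Q^*_\lambda(s,a)=r_1$, so the first claim follows from part 1. If $2\alpha r_1>1$, then $\kappa_a<\min(\kappa_b,1)$ and $\xi=\max\{r_2/r_1,1/(2\alpha r_1)\}$. No sample is discarded and $\ell=\infty$. Part 1 of Lemma 3 with $y=\xi$, applied along $T=2^k$, and Borel–Cantelli give the second claim. ∎
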